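\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\title{\bf Distributional Gradient Temporal-Difference Learning Can Take Doubly Exponential Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We prove a lower bound for the distributional GTD2 and TDC algorithms of \citet{qu}, which fit a softmax model of the return by descending a Cram\'er Bellman error. The setting is the most favorable one: the model is tabular, the data are on-policy, the initial distributions are uniform, and the objective is a strongly convex quadratic in the probabilities. The limiting gradient flow converges to the global optimum. Yet with three atoms, $n$ states and horizon $H=1/(1-\gamma)$, it can need time $n^{2^{\Omega(H)}}$ to reduce the objective by a constant factor or to settle within a constant of the value function. The stochastic algorithms obey the same bound for a range of Robbins--Monro step sizes. Three atoms are the minimum, since with two the flow takes polynomial time. For the flow with logit gaps limited to $R$, the time on our example is $e^{\Theta(R)}$ over an exponentially wide range of $R$, and a logarithmic $R$ gives polynomial time on every tabular problem.
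\end{abstract}

\section{Introduction}

Policy evaluation in reinforcement learning asks for the value function $V$ of a fixed policy, which solves the Bellman equation
$$V(s)=r(s)+\gamma\,\mathbb E\,V(s').$$
Temporal-difference (TD) learning solves this equation from samples, but may diverge with a nonlinear approximator. Gradient TD methods \citep{sutton,maei} add a correction term that turns the mean update into a gradient. For smooth nonlinear approximators they converge asymptotically, and \citet{wang} bound the squared gradient norm of TDC by $O(t^{-1/2})$ under a uniform nonsingularity condition. These guarantees concern stationarity. They do not say when the prediction becomes accurate.

The distributional approach \citep{bellemare} learns the whole law of the return. When the atom probabilities are linear in the parameters, categorical TD has sharp polynomial rates, with a table \citep{peng24,kaya} or with features \citep{peng25}. In practice the probabilities come from a softmax, which these analyses do not cover. \citet{qu} combine the softmax, the Cram\'er distance and the gradient correction. They prove asymptotic convergence to a local solution, and give a finite sample bound only for the linear model. It is natural to hope for a polynomial global rate at least for a table of logits, where there are no bad local minima. We show that there is no such rate.

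The closest result is due to \citet{li}, who prove a lower bound of the same form $n^{2^{\Omega(H)}}$ for exact softmax policy gradient with three actions. Earlier, \citet{mei} showed that a softmax escapes slowly from a bad initialization. We take two ideas from \citet{li}: a chain in which each state raises the previous delay to a power, and a large group of duplicated states that creates the first delay. Their objective is the nonconcave value of a control problem. Here there are no actions and the objective is a convex least-squares error. The gradient also couples neighboring states in both directions, so they cannot be analyzed one after another. Instead we classify the nearly stationary points, and show that the time spent elsewhere is too short to matter. This argument tolerates sampling noise.

\textbf{Contributions:} We determine how far the guarantees of \citet{qu} extend to the tabular softmax.
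\begin{itemize}
\item We construct an on-policy problem with three atoms on which the limiting flow needs time $n^{2^{\Omega(H)}}$ from the uniform initialization (Theorem \ref{thm:flow}).
\item We prove the same bound for the two-time-scale stochastic algorithms (Theorem \ref{thm:alg}).
\item We identify what the example needs. The delay disappears with two atoms or with a logarithmic bound on the logits (Theorem \ref{thm:upper}). Without the gradient correction, the badly predicted state is learned in time $O(H\log H)$ (Proposition \ref{prop:td}).
\end{itemize}

\section{Problem setting and preliminaries}

The policy is fixed, so we work with a Markov reward process. It has $n$ nonterminal states, transition matrix $P$, and deterministic rewards with $|r(s)|\le1-\gamma$. All returns therefore lie in $[-1,1]$. Terminal states are absorbing, have known returns, and carry no parameters. Transitions are drawn independently, with $s\sim d$ and $s'\sim P(s,\cdot)$, where $d$ is a positive distribution on the nonterminal states. We call $d$ \emph{on-policy} if it is proportional to the expected number of visits in an episode, for some start distribution.

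\subsection{The tabular softmax and the D-MSPBE}

Take equally spaced atoms $-1=z_1<\dots<z_m=1$. State $s$ has atom probabilities $p_s=\operatorname{softmax}(\theta_s)$, distribution function $F_\theta(s,\cdot)$ and mean $V_\theta(s)$. Each $\theta_s$ ranges over the Euclidean hyperplane of vectors with sum zero, which removes the redundant direction of the softmax.

The target at $s$ is the law of $r(s)+\gamma Z(s')$ with $Z(s')\sim p_{s'}$. We put it on the grid in the standard way, splitting each point linearly between its two neighboring atoms, and write $G_\theta(s,\cdot)$ for its distribution function. This Bellman operator is a $\sqrt\gamma$-contraction in the maximal Cram\'er metric \citep[Proposition 2]{rowland}, so it has a unique fixed point $p^*$. The splitting preserves means. Hence the mean of $p_s^*$ is exactly $V(s)$, for every $m\ge2$.

The objective of \citet{qu}, called the D-MSPBE, is the squared $d$-weighted norm of the projection of $F_\theta-G_\theta$ onto the tangent space of the model. For a table this vector already lies in the tangent space, so
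\begin{equation}\label{eq:J}
J(\theta)=\sum_s d(s)\sum_{j=1}^m\big(F_\theta(s,z_j)-G_\theta(s,z_j)\big)^2 .
\end{equation}
As a function of $p$, this is a strongly convex quadratic that vanishes only at $p^*$.

\subsection{Distributional GTD2 and TDC}

For a sample $(s,s')$, let $\hat G\in\mathbb R^m$ be the target distribution function computed from $s'$, and let $\hat\delta=\hat G-F_\theta(s,\cdot)$. Let $\phi$ and $\phi'$ be the matrices with columns $\nabla F_\theta(s,z_j)$ and $\nabla\hat G_j$. Algorithms 1 and 2 of \citet{qu} are
\begin{gather*}
w_{t+1}=w_t+\beta_t\phi(\hat\delta-\phi^Tw_t),\qquad \theta_{t+1}=\Gamma[\theta_t+\alpha_tU_t],\\
U_t=(\phi-\phi')\phi^Tw_t-h_t\ \ \text{(GTD2)},\qquad U_t=\phi\hat\delta-\phi'\phi^Tw_t-h_t\ \ \text{(TDC)},
\end{gather*}
where $h_t=\sum_j(\hat\delta-\phi^Tw_t)_j\nabla^2F_{\theta_t}(s,z_j)w_t$ and $\Gamma$ projects onto a compact set.

The matrix $A(\theta)=\mathbb E\,\phi\phi^T$ is nonsingular for every $\theta$. Put $w(\theta)=A(\theta)^{-1}\mathbb E\,\phi\hat\delta$. For a table, $\phi^Tw(\theta)=\mathbb E[\hat\delta\mid s]$, so both versions of $U_t$ have mean $-\frac12\nabla J(\theta_t)$ when $w_t=w(\theta_t)$. While $\Gamma$ is inactive, the limiting ODE is
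\begin{equation}\label{eq:ode}
\dot\theta=-\tfrac12\nabla J(\theta),\qquad\theta(0)=0 .
\end{equation}
We measure the size of the compact set by comparing it with
$$\Theta_R=\{\theta:\ \theta_s^i-\theta_s^j\le R\text{ for all }s,i,j\}.$$

\section{A slow instance for distributional gradient TD}\label{sec:instance}

In this section $m=3$, and we label the atoms by their values $j\in\{-1,0,+1\}$, abbreviated $-,0,+$.

\subsection{The reward process}

Fix a sufficiently small absolute constant $\epsilon>0$. Let $H$ be large in terms of $\epsilon$, let $\gamma=1-1/H$, and let $n\ge H^{3000}$. We make no attempt to optimize exponents. Constants in $O(\cdot)$ do not depend on $\epsilon$, $H$ or $n$.

Let $L$ be the largest odd integer not exceeding $\epsilon^2H$. Put $N=n-2L-2$, $\rho=H^{-7}$, $\sigma_+=2$ and $\sigma_-=1$. For $1\le k\le L$ put
$$\nu_k=\frac{8-k/L}{H},\qquad q_k=\gamma(1-\nu_k),\qquad e_k=\gamma(\nu_k+\rho).$$
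Since $e_{k-1}-e_k=\gamma/(HL)$ and $(1-q_{k-1})e_{k-1}\le72H^{-2}$,
\begin{equation}\label{eq:margin}
q_{k-1}e_{k-1}\ge e_k+3H^{-2}\qquad(2\le k\le L).
\end{equation}

There are three terminal states $\dagger_j$, with reward $j(1-\gamma)$ per step and hence return $j$. The other states follow, each with a weight $\mu_s$. Any transition probability not listed goes to $\dagger_0$.
\begin{itemize}
\item There are $N$ \emph{entry states}, with weight $H/N$ and reward $0$. Each moves to $\dagger_+$ and $\dagger_-$ with probability $1/3+20/H$ each, and to $(+,1)$ and $(-,1)$ with probability $1/(2H)$ each.
\item There are two \emph{lanes} $\ell=\pm$, with states $(\ell,k)$ for $1\le k\le L$, of weight $1$ and reward $\ell\gamma\rho$. State $(\ell,k)$ moves to $\dagger_\ell$ with probability $\nu_k$. Otherwise it moves to $(\ell,k+1)$ if $k<L$, and to a uniformly chosen hub if $k=L$.
\item There are two \emph{hubs} $o_1,o_2$, with weight $\epsilon H$ and reward $0$. Each stays put with probability $1-1/(\epsilon H)$ and moves to $\dagger_\pm$ with probability $\sigma_\pm/H$. In addition, for both lanes,
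\begin{gather*}
P(o_1,(\ell,1))=\sqrt\epsilon/H,\\
P(o_2,(\ell,k))=\begin{cases}H^{-4},&k\ge3\text{ odd},\\ \rho(e_k+H^{-2})/(\gamma^2\epsilon\sigma_{-\ell}),&k\text{ even}.\end{cases}
\end{gather*}
\end{itemize}
Let $\Omega=\sum_s\mu_s\in[H,2H]$ and $d=\mu/\Omega$. Then $d\ge1/(2n)$ and $d(o_2)\ge\epsilon/2$.

The inflow $(\mu P)_s$ is $0$ at an entry state, $1/2+\epsilon^{3/2}$ at $(\ell,1)$, at most $1-\nu_{k-1}+H^{-3}$ at a later lane state, and $\epsilon H-\nu_L$ at a hub. Thus $\mu P\le\mu$. If episodes start from the distribution proportional to $\mu-\mu P$, the expected visits are proportional to $\mu$. So $d$ is on-policy.

\subsection{The gradient of the D-MSPBE}

For $j=\pm$, let the \emph{residual} $\delta_s^j$ be the target mass of atom $j$ minus $p_s^j$. Then $J=2E/\Omega$, where
$$E=\tfrac12\sum_s\mu_s\big[(\delta_s^+)^2+(\delta_s^-)^2\big].$$
At $(\ell,k)$, write $x_{\ell,k}$ and $y_{\ell,k}$ for the masses of the atoms $\ell$ and $-\ell$, and $\xi_{\ell,k}$ and $\psi_{\ell,k}$ for their residuals. We drop $\ell$ when the lane is fixed. Let $x_{L+1}$ and $y_{L+1}$ be the averages of the corresponding masses over the two hubs. In lane $+$, the map $z\mapsto r+\gamma z$ sends $1,0,-1$ to $\gamma(1+\rho),\gamma\rho,-\gamma(1-\rho)$, and lane $-$ is its mirror image. Therefore
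\begin{equation}\label{eq:res}
\xi_k=e_k+q_kx_{k+1}-\rho q_ky_{k+1}-x_k,\qquad\psi_k=(1-\rho)q_ky_{k+1}-y_k .
\end{equation}
Put $\lambda=1-\gamma(1-1/(\epsilon H))$, so that $\epsilon H\lambda=\epsilon+\gamma\in[1,1+\epsilon]$. At a hub $o$,
\begin{equation}\label{eq:hub}
\delta_o^j=\frac{\gamma\sigma_j}{H}-\lambda p_o^j+\gamma\sum_{s\text{ in a lane}}P(o,s)p_s^j .
\end{equation}
The last term lies in $[0,2\sqrt\epsilon/H]$ for $o_1$ and in $[0,H^{-3}]$ for $o_2$. In particular $|\delta_o^j|\le\lambda$.

Regard $E$ as a function of the masses $p_s^\pm$. Put $g_s^\pm=\partial E/\partial p_s^\pm$ and $g_s^0=0$. The chain rule gives
\begin{equation}\label{eq:chain}
\frac{\partial E}{\partial\theta_s^j}=p_s^jf_s^j,\qquad f_s^j=g_s^j-\sum_ip_s^ig_s^i .
\end{equation}
In a lane we use the superscripts $x,y$ for $\ell,-\ell$. Differentiating,
\begin{align}
g_k^x&=-\xi_k+q_{k-1}\xi_{k-1}+u_k^{\ell},\label{eq:gx}\\
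g_k^y&=-\psi_k+q_{k-1}\big[(1-\rho)\psi_{k-1}-\rho\xi_{k-1}\big]+u_k^{-\ell},\label{eq:gy}\\
g_o^j&=-\epsilon H\lambda\,\delta_o^j+\tfrac12q_L\big[\xi_{j,L}+(1-\rho)\psi_{-j,L}-\rho\xi_{-j,L}\big].\label{eq:go}
\end{align}
For $k=1$, the middle terms of \eqref{eq:gx} and \eqref{eq:gy} are replaced by $I^\ell$ and $I^{-\ell}$. Here
$$I^j=\frac{\gamma}{2N}\sum_{s\text{ entry}}\delta_s^j,\qquad u_k^j=\gamma\epsilon H\,P(o,(\ell,k))\,\delta_o^j,$$
with $o=o_1$ for $k=1$ and $o=o_2$ otherwise. At every $\theta$ we have $|u_1^j|\le2\sqrt\epsilon/H$, $|u_k^j|\le2H^{-4}$ for $k\ge2$, and $|u_k^j|\le2\rho$ for even $k$. Also $|g_s^j|\le3$ and $|f_s^j|\le6$ at all states.

The following remarks explain the design. They are informal and are not used in the proofs.

(1). While $x_{k-1}$ is near zero, its residual is at least about $e_{k-1}$. By \eqref{eq:margin} and \eqref{eq:gx}, the gradient then pushes $x_k$ down, although the target of $x_k$ lies above it. This effect comes from the gradient correction. It passes along the lane and holds the hubs at a wrong value.

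(2). An even state turns waiting time into a longer delay. Let $a$ and $b$ be the exponentials of minus the logits of $x_k$ and $y_k$. After $x_k$ has been pushed down for time $\tau$, we have $a\approx\tau^{2/3}$, while $b$ is small. When $x_{k-1}$ recovers, $x_k$ is pulled up, but $y_k$ is now pushed down. So $a$ can fall only while $b$ rises. They meet at order $\tau^{2/3}$, where $x_k\approx1/(a^2b)\approx\tau^{-2}$, and passing that point takes time about $\tau^2$.

(3). The entry states are rarely sampled and supply the first delay. The transitions out of the hubs supply the downward force on $y_k$. At odd states this force keeps $y_k$ near zero, which separates the even states from one another.

\section{Convergence analysis}

Below, $c>0$ and $C$ are absolute constants. All proofs are in the appendix.

\begin{theorem}\label{thm:flow}
Let $H\ge C$, $n\ge H^C$ and $T=n^{2^{cH}}$. Consider the on-policy problem of Section \ref{sec:instance}, with three atoms, $\gamma=1-1/H$ and $d(o_2)\ge c$. The solution of \eqref{eq:ode} satisfies
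\begin{enumerate}
\item[(i)] $J(\theta(t))\ge c\max\{J(0),H^{-2}\}$ for all $t\le T$;
\item[(ii)] $|V_{\theta(t)}(o_2)-V(o_2)|\ge c$ for all $t\le T$ outside a set of measure at most $H^C$.
\end{enumerate}
If the flow is projected onto a compact set containing $\Theta_R$, with $R\ge1$, the same holds with $T$ replaced by $\min\{T,e^{R/2}\}$.
\end{theorem}

The error in (ii) is not caused by the coarse grid, because $p^*$ has the exact means. It also forces a constant Cram\'er distance from both $p^*_{o_2}$ and the true law of the return. The next theorem treats the algorithms themselves, with step sizes that satisfy the conditions of \citet[Theorem 2]{qu}.

\begin{theorem}\label{thm:alg}
On the same problem, run distributional GTD2 or TDC without projection from $\theta_0=w_0=0$, with
$$\alpha_t=(t+t_0)^{-\bar\alpha},\qquad\beta_t=(t+t_0)^{-\bar\beta},$$
where $0.99\le\bar\alpha\le1$, $1/2<\bar\beta\le2/3$ and $t_0\ge n^C$. With probability at least $1-1/n$, every iteration $t$ with $\sum_{i\le t}\alpha_i\le T$ has $J(\theta_t)\ge c\max\{J(0),H^{-2}\}$, and those among them with $|V_{\theta_t}(o_2)-V(o_2)|<c$ have total step size at most $H^C$. With projection onto a compact set containing $\Theta_R$, $R\ge1$, the same holds with $T$ replaced by $\min\{T,e^{R/2}\}$.
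\end{theorem}

Since $\alpha_t\le1$, this covers at least the first $\lfloor T\rfloor$ iterations. We now give upper bounds that delimit the example. Part (a) is analogous to the convergence theorem for softmax policy gradient of \citet{agarwal}. Part (b) uses the view of reparametrized gradient flow as mirror descent \citep{amid}.

\begin{theorem}\label{thm:upper}
Consider any reward process with $n$ nonterminal states and any $d>0$.
\begin{enumerate}
\item[(a)] For every $m$, the solution of \eqref{eq:ode} has $p(t)\to p^*$.
\item[(b)] For $m=2$, it has $J(\theta(t))\le(1+2n\log t)/t$ for all $t\ge1$.
\item[(c)] For every $m$ and $R\ge\log m$, the flow projected onto $\Theta_R$ has
$$J(\theta(t))\le m^3e^{-2R}+4nm^2e^{2R}/t .$$
\end{enumerate}
\end{theorem}

For $\varepsilon\le1$, choosing $e^{2R}=2m^3/\varepsilon$ in (c) gives $J\le\varepsilon$ at time $16nm^5/\varepsilon^2$. On our example, Theorem \ref{thm:flow} and (c) show that the flow projected onto $\Theta_R$ first reaches $J<c/H^2$ at time $e^{\Theta(R)}$, whenever $C\log n\le R\le2^{cH}\log n$. Thus the compact set, which enters the asymptotic theory only to keep the iterates bounded, determines the running time.

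Finally we remove the gradient correction. This is the case $\eta=0$ of Algorithm 3 of \citet{qu} with a single action, whose limiting ODE is $\dot\theta=\mathbb E\,\phi\hat\delta$.

\begin{proposition}\label{prop:td}
On the problem of Section \ref{sec:instance}, the solution of $\dot\theta=\mathbb E\,\phi\hat\delta$ with $\theta(0)=0$ has $|V_{\theta(t)}(o_2)-V(o_2)|\le CH^{-2}$ for all $t\ge CH\log H$.
\end{proposition}

\section{Conclusion and Future work}

For a table of logits, the flow behind distributional GTD2 and TDC converges globally. With three atoms it admits no rate that is polynomial, or even singly exponential, in the horizon, and a projection restores a polynomial rate only if its size is chosen with care.

Our lower bound is proved for $m=3$ and linear splitting between atoms. Its stochastic version assumes independent samples and well separated time scales. We have not treated finer grids or all Robbins--Monro schedules, and we have no matching upper bound for the unprojected flow.

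\appendix
\section{Proof of Theorem \ref{thm:flow}}\label{app:flow}

We prove the bound for approximate gradient flows of $E$, so that it also applies to the stochastic iterates.

\begin{definition}
Let $\theta(t)$, $t\ge0$, be piecewise continuous with $\theta(0)=0$, and put $\vartheta(t)=-\int_0^t\nabla E(\theta(t'))\,dt'$. The path is \emph{admissible} if, for all $t\le t'$,
\begin{gather}
\|\theta(t)-\vartheta(t)\|_\infty\le H^{-3},\tag{A1}\\
E(\theta(t'))+\int_t^{t'}\|\nabla E\|^2\le E(\theta(t))+H^{-2}.\tag{A2}
\end{gather}
\end{definition}

Fix an admissible path. Masses, residuals and gradients are always evaluated at $\theta(t)$. Let $Z_s=\sum_j\exp(\theta_s^j)$. The logits sum to zero, so the AM--GM inequality gives $Z_s\ge2\exp(-\theta_s^j/2)$. With (A1),
\begin{equation}\label{eq:Z}
Z_s\ge\exp(-\vartheta_s^j/2),\qquad p_s^j\le\exp(3\vartheta_s^j/2).
\end{equation}
By \eqref{eq:chain} and \eqref{eq:Z}, $\frac{d}{dt}\exp(-3\vartheta_s^j/2)\le9$. Hence $\vartheta_s^j\ge-\frac23\log(1+9t)$, and using the zero sum again,
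\begin{equation}\label{eq:growth}
\theta_s^i(t)-\theta_s^j(t)\le2\log(1+9t)+2H^{-3}.
\end{equation}
This bound uses only (A1) up to time $t$.

\begin{lemma}\label{lem:middle}
$E(0)\le1/(\epsilon H)$, and $p_s^0\ge1/20$ at all times for every lane state and hub.
\end{lemma}
\begin{proof}
At $\theta=0$ the entry and lane residuals are $O(1/H)$, and contribute $O(1/H)$ to $E$. The four hub residuals are $-\frac\lambda3(1+O(\epsilon))$. By (A2), at all times
$$E\le\tfrac29\,\epsilon H\lambda^2(1+O(\epsilon))\le1/(\epsilon H).$$
Each hub has $\frac14\epsilon H(\delta_o^++\delta_o^-)^2\le E$, so \eqref{eq:hub} gives $p_o^++p_o^-\le\sqrt8/3+O(\epsilon)$. By \eqref{eq:res},
$$x_k+y_k\le x_{k+1}+y_{k+1}+e_k+|\xi_k+\psi_k|.$$
Here $\sum_ke_k\le8\epsilon^2$, and $\sum_k|\xi_k+\psi_k|\le\sqrt{4LE}\le2\sqrt\epsilon$ by Cauchy--Schwarz. The claim follows because $\sqrt8/3<0.95$.
\end{proof}

Put $\zeta=H^{-10}$ and $\Delta=H^{40}$. Call a time \emph{quiet} if $\|\nabla E\|\le\zeta^2$, and call a mass \emph{small} if it is at most $\zeta$. By (A2), $\int_0^\infty\|\nabla E\|^2\le1$, so the times that are not quiet have total measure at most $\Delta$.

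At a quiet time, Lemma \ref{lem:middle} gives $|f_s^j-g_s^j|=|f_s^0|\le20\zeta^2$ at lane states and hubs. Hence $p_s^j|g_s^j|\le21\zeta^2$ at these states, and so
\begin{equation}\label{eq:dich}
p_s^j\text{ is small}\quad\text{or}\quad|g_s^j|\le21\zeta .
\end{equation}

\begin{lemma}\label{lem:static}
Consider a quiet time at which $I^\pm\ge-\epsilon^{7/4}/H$.
\begin{enumerate}
\item[(a)] If $x_{\ell,k}$ is small, then so are $x_{\ell,i}$ for $i>k$, $p_{o_1}^\ell$ and $p_{o_2}^\ell$. If $I^\ell\ge9/H$, then $x_{\ell,1}$ is small.
\item[(b)] If $x_{+,L}$ and $x_{-,L}$ are small, then in both lanes $y_k$ is small for all odd $k$, and $x_1\le10\epsilon^2$.
\item[(c)] Under the hypothesis of (b), let $k\le L$ be even and let $x_k$ be small. Then $f_k^y+\rho f_k^x\ge H^{-9}/2$. If $x_{k-1}$ is also small, then $f_k^y\le2y_k-H^{-9}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Targets are nonnegative, so a small mass has residual at least $-\zeta$. For a mass that is not small, we use \eqref{eq:dich} and solve \eqref{eq:gx} or \eqref{eq:gy} for its residual. In both cases $\xi_1,\psi_1\ge-3\sqrt\epsilon/H$, and $\xi_k\ge\min\{0,\xi_{k-1}\}-3H^{-4}$ for $k\ge2$, with the same recursion for $\psi_k$. Thus in both lanes
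\begin{equation}\label{eq:crude}
\xi_k,\psi_k\ge-4\sqrt\epsilon/H .
\end{equation}

(a) Put $\iota_i=g_i^x+\xi_i$. Suppose that $x_i$ is small or that $\iota_i\ge e_i+H^{-2}$. Then $\xi_i\ge e_i-2\rho$: this follows from \eqref{eq:res} if $x_i$ is small, and from \eqref{eq:dich} if it is not. For $i<L$, \eqref{eq:margin} and \eqref{eq:gx} then give $\iota_{i+1}\ge e_{i+1}+H^{-2}$. The hypothesis $I^\ell\ge9/H$ gives $\iota_1\ge e_1+H^{-2}$, and we treat it as the case $k=0$. By induction, $\iota_i\ge e_i+H^{-2}$ for $k<i\le L$, and $\xi_L\ge6.9/H$.

By \eqref{eq:hub}, \eqref{eq:go} and \eqref{eq:crude}, both hubs have
$$g_o^\ell\ge-\frac{(1+\epsilon)(2+2\sqrt\epsilon)}{H}+\frac{q_L}2\Big(\frac{6.9-4\sqrt\epsilon}{H}-\rho\Big)\ge\frac1H .$$
So $p_{o_1}^\ell$, $p_{o_2}^\ell$ and their average $x_{L+1}$ are small. Now go backward. If $i>k$ and $x_{i+1}$ is small, then $\xi_i\le e_i+\zeta$. Hence $g_i^x\ge H^{-2}-\zeta$, and $x_i$ is small by \eqref{eq:dich}.

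(b) By (a), all four hub masses $p_o^\pm$ are small, so $\delta_o^j\ge1/(2H)$. Therefore all $u_k^j$ are nonnegative, $u_k^j\ge\epsilon H^{-4}/3$ for odd $k\ge3$, and
$$I^j+u_1^j\ge(\epsilon^{3/2}/3-\epsilon^{7/4})/H\ge\epsilon H^{-4}/3 .$$
The argument for \eqref{eq:crude} now gives $\psi_1\ge-21\zeta$ and $\psi_k\ge\min\{0,\psi_{k-1}\}-2\rho$. So $\psi_k\ge-2L\rho$. Since $y_k\le y_{k+1}-\psi_k$ and $y_{L+1}\le\zeta$, all $y_k$ are at most $H^{-5}$. Then $|\psi_k|\le H^{-5}$ by \eqref{eq:res}. For odd $k$, \eqref{eq:gy} gives $g_k^y\ge\epsilon H^{-4}/3-3H^{-5}>21\zeta$, so $y_k$ is small. Finally, $x_k\le x_{k+1}+e_k-\xi_k$ and \eqref{eq:crude} give $x_1\le\zeta+9L/H\le10\epsilon^2$.

(c) The masses $x_k$, $x_{k+1}$, $y_{k-1}$ and $y_{k+1}$ are small. By \eqref{eq:res},
$$\xi_k=e_k+O(\zeta),\qquad\psi_k=-y_k+O(\zeta),\qquad\psi_{k-1}=(1-\rho)q_{k-1}y_k+O(\zeta).$$
Also $\delta_{o_2}^j=\gamma\sigma_j/H+O(H^{-3})$, so the choice of $P(o_2,(\ell,k))$ gives $u_k^{-\ell}=\rho(e_k+H^{-2})+O(H^{-10})$. Hence
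\begin{align*}
f_k^x&=q_{k-1}\xi_{k-1}-e_k+O(\rho),\\
f_k^y&=\big(1+(1-\rho)^2q_{k-1}^2\big)y_k+\rho\big(e_k+H^{-2}-q_{k-1}\xi_{k-1}\big)+O(H^{-10}).
\end{align*}
The unknown $\xi_{k-1}$ cancels in $f_k^y+\rho f_k^x$, which is at least $H^{-9}-O(H^{-10})$. If $x_{k-1}$ is small, then $q_{k-1}\xi_{k-1}\ge e_k+3H^{-2}-2\rho$, and the second claim follows.
\end{proof}

For $1\le k\le L$ define
$$\tau_k=\inf\{t\text{ quiet}:\ x_{\ell,i}(t)>\zeta\text{ for some }\ell\text{ and some }k\le i\le L\},$$
with $\inf\emptyset=\infty$. Then $\tau_1\le\dots\le\tau_L$. We next verify the hypothesis of Lemma \ref{lem:static} and obtain the first delay.

\begin{lemma}\label{lem:entry}
$I^\pm\ge-\epsilon^{7/4}/H$ at all times $t\le\tau_L+1$, and $\tau_1\ge N/(10H)$.
\end{lemma}
\begin{proof}
Write $\mu=H/N$ and $\omega=\gamma(1/3+20/H)-1/3\in[19/H,20/H]$. For an entry state let $v=(\vartheta^+,\vartheta^-)$, and put $\bar v(t)=3\omega(1-e^{-\mu t/27})\mathbf 1$. Let $t_*$ be the first time at which $\|v-\bar v\|=\epsilon^{7/4}/H$ for some entry state.

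For $t\le t_*$ the entry logits are $O(1/H)$, so $p^j=(1+v^j)/3+O(H^{-2})$ and
$$\delta^j=\omega-v^j/3+\chi^j+O(H^{-2}),\qquad\chi^j=\frac{\gamma}{2H}(x_{j,1}+y_{-j,1})\in[0,1/H].$$
In particular
\begin{equation}\label{eq:entry}
\delta^j\ge\omega e^{-\mu t/27}-\epsilon^{7/4}/H ,
\end{equation}
which gives the required bound on $I^\pm$ up to $t_*$. By Lemma \ref{lem:static}(b), $\chi^j\le6\epsilon^2/H$ at quiet times before $\min\{t_*,\tau_L\}$.

An entry state has no predecessor, so $\dot v^j=\mu p^j(\delta^j-p^+\delta^+-p^-\delta^-)$. Thus $\dot v=\frac\mu9M\delta+O(\mu H^{-2})$, where $M=\left(\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right)$. Since $M\mathbf 1=\mathbf 1$,
$$\frac{d}{dt}(v-\bar v)=-\frac{\mu}{27}M(v-\bar v)+\mu\,O(\|\chi\|+H^{-2}).$$
The eigenvalues of $M$ are $1$ and $3$. For $t\le\min\{t_*,\tau_L+1\}$, variation of constants gives
$$\|v-\bar v\|=O\big(\epsilon^2/H+H^{-2}+\mu(\Delta+1)/H\big)<\epsilon^{7/4}/H .$$
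So $t_*$ is not reached by time $\tau_L+1$, which proves the first claim.

For $t\le\min\{1/(10\mu),\tau_L+1\}$, \eqref{eq:entry} gives $I^\pm\ge9/H$. Lemma \ref{lem:static}(a) then shows that $\tau_1\ge\min\{1/(10\mu),\tau_L+1\}$. As $\tau_1\le\tau_L$, the second claim follows.
\end{proof}

\begin{lemma}\label{lem:amplify}
If $k\le L$ is even and $\tau_{k-1}\ge H^{1400}$, then $\tau_k\ge\tau_{k-1}^{5/4}$.
\end{lemma}
\begin{proof}
We may assume $\tau_k<\infty$. Write $\tau=\tau_{k-1}$. By Lemmas \ref{lem:static}(a) and \ref{lem:entry}, there are a lane $\ell$ and quiet times $t_i\to\tau_k$ with $x_{\ell,k}(t_i)>\zeta$. At the state $(\ell,k)$ put
$$a=\exp(-\vartheta^{\ell}),\qquad b=\exp(-\vartheta^{-\ell}),\qquad W=b+\rho a .$$
Then $\exp(\vartheta^0)=ab$. By (A1), Lemma \ref{lem:middle} and \eqref{eq:Z},
$$\tfrac12ab\le Z\le40ab,\qquad Z\ge\max\{\sqrt a,\sqrt b\},\qquad x_k\le a^{-3/2},\qquad y_k\le b^{-3/2}.$$
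By \eqref{eq:chain} and (A1),
$$\dot a=(1+O(H^{-3}))f_k^x/Z,\qquad\dot b=(1+O(H^{-3}))f_k^y/Z .$$
It follows that $b^{3/2}$, $W^{3/2}$ and $\min\{a,b\}^3$ are $O(1)$-Lipschitz functions of time. By Lemma \ref{lem:static}(c) and $\rho|f_k^x|H^{-3}=O(H^{-10})$, we also have
\begin{equation}\label{eq:W}
\dot W\ge H^{-9}/(3Z)\qquad\text{at almost every quiet time before }\tau_k .
\end{equation}

\emph{Step 1: $b$ stays moderate until $\tau$.} At quiet times before $\tau$, Lemma \ref{lem:static}(c) gives $f_k^y\le2b^{-3/2}-H^{-9}$. So $\max\{b^{3/2},2H^9\}$ increases only at times that are not quiet, and in total by $O(\Delta)$. Hence $b\le\Delta$ on $[0,\tau]$.

\emph{Step 2: $W$ becomes large and stays large.} On $[0,\tau]$ we have $Z\le40\Delta W/\rho$ by Step 1, and $\sqrt W=O(\tau^{1/3})$ by the Lipschitz bound. By \eqref{eq:W}, at quiet times before $\tau$ the function $W^{3/2}$ grows at rate at least $c'H^{-56}\tau^{-1/3}$, for an absolute $c'>0$. It does not decrease at quiet times between $\tau$ and $\tau_k$. At all other times together it loses $O(\Delta)$. Thus on $[\tau,\tau_k]$,
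$$W^{3/2}\ge c'H^{-56}\tau^{-1/3}(\tau-\Delta)-O(\Delta)\ge H^{-57}\tau^{2/3}.$$
In particular $W>2\Delta$ on this interval.

\emph{Step 3: $a$ and $b$ are large at the same time.} At time $\tau$ we have $b\le\Delta<W/2$. Since $a(t_i)^{3/2}\le1/\zeta$, continuity gives $\rho a\le\Delta<W/2$ at time $\tau_k$. So $b=\rho a=W/2$ at some time in between, and there $\min\{a,b\}=W/2$. The function $\min\{a,b\}^3$ starts at $1$ and is $O(1)$-Lipschitz. Therefore
$$1+O(\tau_k)\ge\tfrac18H^{-114}\tau^{4/3}.$$
Since $\tau^{1/12}\ge H^{116}$, this gives $\tau_k\ge\tau^{5/4}$.
\end{proof}

We can now finish the proof. Lemma \ref{lem:entry} gives $\tau_1\ge\sqrt n\ge H^{1400}$. Applying Lemma \ref{lem:amplify} for $k=2,4,\dots,L-1$, we obtain, for $c\le\epsilon^2/10$,
$$\tau_L\ge n^{\frac12(5/4)^{(L-1)/2}}>T+\Delta+1 .$$
At every quiet time before $\tau_L$, the hub masses $p_o^\pm$ are small by Lemma \ref{lem:static}(a). Then $|V_\theta(o_2)|\le\zeta$, and $\delta_o^j\ge1/(2H)$ gives $E\ge\epsilon/(8H)$. The Bellman equation at $o_2$ reads $\lambda V(o_2)=\gamma/H+O(H^{-3})$, so $V(o_2)\ge\epsilon/2$. Every $t\le T$ is followed by a quiet time before $\tau_L$. Using (A2), we conclude that every admissible path satisfies
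\begin{equation}\label{eq:final}
\begin{aligned}
E(\theta(t))&\ge\epsilon/(9H)\ge\epsilon^2E(0)/9&&\text{for all }t\le T,\\
|V_{\theta(t)}(o_2)-V(o_2)|&\ge\epsilon/3&&\text{for all quiet }t\le T .
\end{aligned}
\end{equation}

If $\theta$ solves \eqref{eq:ode}, then $t\mapsto\theta(\Omega t)$ is the gradient flow of $E$, which is admissible. Since $J=2E/\Omega$ and $H\le\Omega\le2H$, \eqref{eq:final} proves (i) and (ii), with an exceptional set of measure at most $2H^{41}$. For $R\ge1$, the right side of \eqref{eq:growth} is less than $R$ when $t\le e^{R/2}/\Omega$. So in the time of \eqref{eq:ode}, the projection is inactive until $e^{R/2}$. \qed

\section{Proof of Theorem \ref{thm:alg}}

Put $S_t=\sum_{i<t}\alpha_i$, and define a path equal to $\theta_t$ on $[S_t/\Omega,S_{t+1}/\Omega)$. Then
$$\vartheta(S_t/\Omega)=\vartheta_t:=-\tfrac12\sum_{i<t}\alpha_i\nabla J(\theta_i).$$
We show that this path is admissible with probability at least $1-1/n$. The theorem then follows from \eqref{eq:final} and \eqref{eq:growth}, as above.

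Write $\bar t=t+t_0$ and $K_t=\bar t^{\,0.041}$. Let $t_*$ be the first $t$ with $\|\theta_t-\vartheta_t\|>H^{-3}/2$. The first two derivatives of $F_\theta(s,z_j)$, $\hat G_j$ and $J$ have norm $O(1)$.

\emph{Deterministic bounds.} Let $t<t_*$. Then (A1) holds up to time $S_t/\Omega$. Since $S_t\le100\,\bar t^{\,0.01}$, \eqref{eq:growth} gives $1/p_s^j=O(\bar t^{\,0.02})$. On the zero-sum plane, the Jacobian of the softmax has eigenvalues at least $\min_jp_s^j$. So on the block of the sampled state, $\phi\phi^T$ has eigenvalues at least $c'\bar t^{\,-0.04}$, for an absolute $c'>0$.

The update of $w$ changes only that block, and its norm obeys
$$\|w_{t+1,s}\|\le(1-c'\beta_t\bar t^{\,-0.04})\|w_{t,s}\|+O(\beta_t).$$
By induction, every block has norm $O(\bar t^{\,0.04})$. Since $d\ge1/(2n)$ and $t_0\ge n^C$, we obtain
$$\|A(\theta_t)^{-1}\|,\ \|w(\theta_t)\|,\ \|w_t\|\le K_t .$$
Hence $\|U_t\|=O(K_t^2)$ and $\|\theta_{t+1}-\theta_t\|\le1$. Along this step the masses change by a bounded factor, so $w(\cdot)$ is $O(K_t^2)$-Lipschitz there. Thus $\|w(\theta_{t+1})-w(\theta_t)\|=O(\alpha_tK_t^4)$.

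\emph{Tracking.} Put $D_t=\mathbb E\big[\|w_t-w(\theta_t)\|^2\mathbf 1_{t<t_*}\big]$ and $\varrho_t=\beta_t/K_t\ge\bar t^{\,-0.71}$. The increment of $w_t$ has conditional mean $-\beta_tA(\theta_t)(w_t-w(\theta_t))$ and norm $O(\beta_tK_t)$. So the conditional mean of $\|w_{t+1}-w(\theta_t)\|^2$ is at most $(1-2\varrho_t)\|w_t-w(\theta_t)\|^2+O(\beta_t^2K_t^2)$. Young's inequality with parameter $\varrho_t$ gives
$$D_{t+1}\le(1-\varrho_t)D_t+\varrho_t\,O\big(\beta_tK_t^3+\alpha_t^2K_t^{10}/\beta_t^2\big)\le(1-\varrho_t)D_t+\tfrac12\varrho_t\bar t^{\,-0.2}.$$
By induction, $D_t\le\bar t^{\,-0.2}+K_0^2\prod_{i<t}(1-\varrho_i)$. The sum $\sum_t\varrho_t\prod_{i<t}(1-\varrho_i/2)$ telescopes and is at most $2$. Therefore
$$\sum_t\alpha_tK_t\sqrt{D_t}\le\sum_t\bar t^{\,-1.049}+2\sup_t\frac{\alpha_tK_t^2}{\varrho_t}=O(t_0^{-0.04}).$$
We also have $\sum_t\alpha_t^2K_t^4=O(t_0^{-0.8})$.

\emph{Accumulated error.} Put $X_t=\alpha_t\big(U_t+\frac12\nabla J(\theta_t)\big)\mathbf 1_{t<t_*}$. Then $\|X_t\|=O(\alpha_tK_t^2)$. As a function of $w$, the update $U_t$ is $O(K_t)$-Lipschitz on the ball of radius $K_t$. So the conditional mean of $X_t$ has norm $O(\alpha_tK_t\|w_t-w(\theta_t)\|)\mathbf 1_{t<t_*}$.

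Consequently, each of the sums $\sum_{i<t}X_i$ and $\sum_{i<t}\langle\nabla J(\theta_i),X_i\rangle$ is a martingale of total variance $O(t_0^{-0.8})$ plus a drift of expected total variation $O(t_0^{-0.04})$. By the inequalities of Doob and Markov, both sums have norm at most $t_0^{-0.02}$ for all $t$, with probability $1-O(t_0^{-0.02})\ge1-1/n$.

On this event $t_*=\infty$, because the first sum equals $\theta_t-\vartheta_t$ for $t\le t_*$. This gives (A1). Taylor's formula and the bound on the second sum give, for $t\le t'$,
$$J(\theta_{t'})+\tfrac12\sum_{t\le i<t'}\alpha_i\|\nabla J(\theta_i)\|^2\le J(\theta_t)+3t_0^{-0.02}.$$
Multiplying by $\Omega/2$ gives (A2) at the grid times, with error at most $3Ht_0^{-0.02}$. Times between grid points add $O(H\alpha_0)$, and the total is below $H^{-2}$. \qed

\section{Proof of Theorem \ref{thm:upper}}

(a) Define $f_s^j$ as in \eqref{eq:chain}, with $J/2$ in place of $E$. It is a continuous function of $p$, and $\dot\theta_s^j=-p_s^jf_s^j$. The function $\|\nabla J(\theta(t))\|^2$ is integrable and uniformly continuous, so it tends to zero. Every limit point of $p(t)$ therefore has $p_s^jf_s^j=0$ for all $s,j$. Such a point minimizes $J$ on the smallest face of the product of simplices that contains it. By strict convexity there are finitely many such points. The limit set is connected, so $p(t)$ converges to a point $p^\infty$.

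Suppose $p^\infty\ne p^*$. By convexity $\sum_{s,j}p_s^{*j}f_s^j(p^\infty)<0$, so some $f_s^j(p^\infty)$ is negative. For every atom $i$,
$$\frac d{dt}\exp(-\theta_s^i)=f_s^i/Z_s .$$
Taking $i=j$ shows that $\int^\infty dt/Z_s<\infty$, because $\exp(-\theta_s^j)$ stays positive. Then all $\exp(-\theta_s^i)$ are bounded. The logits sum to zero, so $\theta_s$ and $Z_s$ are bounded. This contradicts the finiteness of the integral.

For (b) and (c), let $\tilde p=(1-\kappa)p^*+\kappa\,p(0)$ with $0<\kappa\le1$. The residual is affine in $p$ and vanishes at $p^*$, so $J(\tilde p)\le(m-1)\kappa^2$.

(b) Identify $p_s$ with the mass of the first atom. Then $\dot p_s=-p_s^2(1-p_s)^2\,\partial J/\partial p_s$. Put
$$B(p)=\sum_s\int_{\tilde p_s}^{p_s}\frac{u-\tilde p_s}{u^2(1-u)^2}\,du\ge0 .$$
Convexity gives $\dot B=\langle\tilde p-p,\nabla_pJ\rangle\le J(\tilde p)-J(p)$. Since $\tilde p_s\in[\kappa/2,1-\kappa/2]$, we have $B(p(0))\le4n\log(1/\kappa)$. As $J$ decreases along the flow, $J(p(t))\le\kappa^2+4n\log(1/\kappa)/t$. Take $\kappa=t^{-1/2}$.

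(c) The image of $\Theta_R$ is the convex set $\{p:\ p_s^i\le e^Rp_s^j\text{ for all }s,i,j\}$, on which $p_s^j\ge e^{-R}/m$. It contains $\tilde p$ for $\kappa=me^{-R}$. The segment from $p$ to $\tilde p$ lifts to a curve in $\Theta_R$. Its initial velocity $v$ is the vector $(\tilde p_s^j-p_s^j)/p_s^j$ centered in each state, so $\|v\|^2\le2nm^2e^{2R}$.

The velocity $\dot\theta$ is the projection of $-\frac12\nabla J$ onto the tangent cone of $\Theta_R$, which contains $v$. Hence
$$\dot J=-2\|\dot\theta\|^2,\qquad\|\dot\theta\|\,\|v\|\ge\langle-\tfrac12\nabla J,v\rangle\ge\tfrac12\big(J-J(\tilde p)\big).$$
While $J>J(\tilde p)$, this gives $\dot J\le-(J-J(\tilde p))^2/(4nm^2e^{2R})$. Integrating proves the bound. \qed

\section{Proof of Proposition \ref{prop:td}}

In this proof constants may depend on the fixed number $\epsilon$. We work at the state $o_2$. Put $\bar p^{\pm}=\gamma\sigma_\pm/(\lambda H)$ and $\bar p^0=1-\bar p^+-\bar p^-$. Then $V(o_2)=\bar p^+-\bar p^-+O(H^{-2})$, and \eqref{eq:hub} reads $\delta^j=\lambda(\bar p^j-p^j)+O(H^{-3})$ for $j=\pm$.

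With $\delta^0=0$, the ODE is $\dot\theta^j=d(o_2)\,p^j(\delta^j-\sum_ip^i\delta^i)$. The function $Q=\sum_j\bar p^j\exp(-\theta^j)$ starts at $1$ and satisfies
$$\dot Q=-\frac{d(o_2)}{Z}\sum_{j=\pm}(\bar p^j-p^j)\delta^j\le-\frac{d(o_2)}{Z}\Big(\frac\lambda2\sum_{j=\pm}(\bar p^j-p^j)^2-O(H^{-5})\Big).$$
On the zero-sum plane, $Q$ is minimized where $p=\bar p$, with minimum $Q_*=3(\bar p^-\bar p^0\bar p^+)^{1/3}<1/2$. The set $\{Q\le1\}$ is bounded uniformly in $H$. On it, $Z$ is bounded and $Q$ is strongly convex, so $Q-Q_*$ is comparable to $\|p-\bar p\|^2$. Thus on this set
$$\dot Q\le-c'(Q-Q_*)/H+O(H^{-5})$$
for a constant $c'>0$. The set is therefore invariant, and $Q-Q_*\le e^{-c't/H}+O(H^{-4})$. For $t\ge CH\log H$ this gives $\|p-\bar p\|=O(H^{-2})$, and the claim follows. \qed

\end{document}
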